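\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\q}{\bm q}
\newcommand{\dq}{\dot{\bm q}}
\newcommand{\qd}{\bm q_d}
\newcommand{\dqd}{\dot{\bm q}_d}
\newcommand{\ddqd}{\ddot{\bm q}_d}
\newcommand{\e}{\bm e}
\newcommand{\de}{\dot{\bm e}}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}

\title{Global Tracking from Local Data with Stochastic\\
Gaussian Process Control of Robot Manipulators}
\author{Claude}
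\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian Process (GP) model permits computed-torque control with low gains
where it has been trained. Elsewhere, the model error can overpower the feedback
and trap the robot. Beckers, Umlauft and Hirche proposed a control law that
applies the posterior mean together with white noise scaled by the posterior
standard deviation. Their bound on the tracking error depends on the worst model
error over the whole state space. We show that the noise allows this global
quantity to be replaced by a local one. Consider a rigid arm with revolute
joints and a bounded reference. Suppose that the prediction error is at most a
multiple of the posterior standard deviation, and that the latter is
sufficiently small in a tube around the reference. Then, from every initial
state, the long-run mean square error is at most a constant times the squared GP
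uncertainty in the tube. This holds under the original damping condition, and
for all positive definite gains in a variant that passes the measured velocity
to the GP. For a pendulum trained in the tube, the stochastic law needs
polynomially many training points in the size of the model error, whereas the
posterior mean needs exponentially many. Our bound on the duration of the
transient is exponentially large.
\end{abstract}

\section{Introduction}
Low feedback gains make a manipulator compliant and limit the amplification of
sensor noise. They also leave little authority for rejecting model errors, so
the feed forward torque has to be accurate. Gaussian Process regression can
supply this torque from measurements \citep{rasmussen}. Measurements are usually
collected close to the intended motion. A robot that starts elsewhere is then
driven by a poor model and a weak feedback, and it may never arrive in the
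region where the model is good.

\citet{source} combine PD feedback with a GP model of the residual dynamics.
They treat the posterior as a drift plus a diffusion. Their main theorem states
that the tracking error is stochastically sample path bounded if the damping
gain exceeds a constant determined by the model error. The radius of the
bounding ball depends on global bounds for the model error and for the GP.
Asymptotic stability is obtained when the residual is cancelled everywhere.

The closest later results use deterministic laws built on the posterior mean.
\citet{beckers19} give an ultimate bound in terms of the largest GP error on a
compact set containing the whole trajectory. \citet{evangelisti} prove
exponential convergence to a ball whose radius scales with a bound on the model
error. \citet{helwa} make the ball arbitrarily small with a robust term, which
requires a known error bound and whose gain grows with the demanded accuracy.
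For single-input systems, \citet{lederer} obtain a bound that depends only on
the posterior variance along the reference. For this, the feedback has to
dominate the growth of the GP error bound away from the reference. None of these
results yields the accuracy of the training region from all initial states at
fixed low gains. Section~\ref{sec:ex} shows that the posterior mean can indeed
fail to do so.

The contribution of this paper is a proof that the stochastic law achieves this
accuracy. We assume an error bound of the usual form
$|\mu_i-f_i|\le B\sigma_i+\eta$, whose constants the controller need not know,
and that $\eta$ and the posterior standard deviation in a tube around the
reference are small enough. The long-run error from every initial state is then
bounded by the GP uncertainty in the tube, both in mean square and in time
average along almost every path. Errors outside the tube affect only the
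smallness threshold and the transient. A variant of the law has the same
guarantee for arbitrarily small positive definite gains. For rigid body
residuals and fixed hyperparameters, we verify the assumptions with an explicit
number of training points.

The noise is strong wherever the model can be wrong, so it releases the robot
from false attractors. It is weak in the tube, where the robot therefore stays
for a long time. The same principle is used in optimization with
state-dependent diffusion \citep{engquist}. That posterior noise can offset an
estimation error is familiar from Thompson sampling \citep{agrawal}. In our
setting the noise enters only through the torques, it may vanish in any joint,
and the estimates have to be uniform over data sets.

Section~\ref{sec:bg} collects the background. Section~\ref{sec:main} states and
proves the main theorem and treats the training. Section~\ref{sec:ex} compares
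the stochastic law with deterministic ones.

\section{Background}\label{sec:bg}
\subsection{Gaussian Process Regression}
Let\footnote{\textbf{Notation:} Bold symbols are vectors, $\nrm{\cdot}$ is the
Euclidean or induced norm, and $\sigma_{\min}$ is the smallest singular value.
The norm of the reproducing kernel Hilbert space (RKHS) of a kernel $k$ is
$\nrm{\cdot}_k$. The letters $c$ and $\bar c$ stand for positive constants,
small and large respectively, which may change from line to line.}
$\bm f\colon\R^d\to\R^n$ be observed at $\z_1,\dots,\z_m$ with independent
$\mathcal N(0,\sigma_y^2)$ noise, $\sigma_y>0$. Collect the observations of
$f_i$ in $Y_i\in\R^m$. Each component is modeled by its own zero-mean GP. With
$K=[k(\z_j,\z_l)]_{j,l}$ and $\bm k(\z)=[k(\z,\z_j)]_j$, the posterior mean and
variance are
\begin{align*}
\mu_i(\z)&=\bm k(\z)^\top(K+\sigma_y^2I)^{-1}Y_i,\\
\sigma_i^2(\z)&=k(\z,\z)-\bm k(\z)^\top(K+\sigma_y^2I)^{-1}\bm k(\z).
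\end{align*}
We write $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$. For the squared
exponential kernel
\begin{equation}\label{eq:se}
k(\z,\z')=\sigma_f^2\exp\big(-\nrm{\z-\z'}^2/(2\lambda^2)\big),
\end{equation}
the functions $\mu_i$ and $\sigma_i$ are bounded and Lipschitz continuous, and
$\sigma_i\le\sigma_f$.

\subsection{Dynamic Model of the Manipulator}
The joint angles $\q\in\R^n$ and the applied torque $\bm u_c$ are related by
\begin{equation}\label{eq:robot}
\bm\tau(\ddot\q,\dq,\q)=\bm u_c,\qquad
\bm\tau(\bm a,\bm v,\q):=H(\q)\bm a+C(\q,\bm v)\bm v+\bm g(\q).
\end{equation}
Here $H$ is twice continuously differentiable, and $C$ and $\bm g$ are locally
Lipschitz. We use the standard properties of arms with revolute joints.

\begin{property}[Structure]\label{p1}
$H$ is symmetric and $\dot H=C(\q,\dq)+C(\q,\dq)^\top$.
\end{property}
\begin{property}[Bounds and linearity]\label{p2}
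There are $h_1,h_2>0$ and $c_C\ge0$ with $h_1I\preceq H(\q)\preceq h_2I$ and
$\nrm{C(\q,\bm v)}\le c_C\nrm{\bm v}$. The matrix $C(\q,\bm v)$ is linear in
$\bm v$, and $C(\q,\bm v)\bm v'=C(\q,\bm v')\bm v$.
\end{property}

An estimated model $\hat{\bm\tau}$ is formed in the same way from locally
Lipschitz $\hat H,\hat C,\hat{\bm g}$, where $\hat C$ is linear in the velocity.
The estimate may be zero. We put $\tilde H=\hat H-H$, $\tilde C=\hat C-C$ and
$\tilde{\bm g}=\hat{\bm g}-\bm g$.

\subsection{Stochastic Stability Notions}
Let $\bm w$ be an $n$-dimensional standard Brownian motion with filtration
$(\F_t)$, and let $\x(t)$ solve an It\^o equation driven by $\bm w$.

\begin{definition}
Let $t^*$ be the first time at which $\x$ lies in a given closed ball around the
origin. The solution is \emph{stochastically sample path bounded} if
$\sup_{t\le t^*}\nrm{\x(t)}$ is almost surely finite for every initial state.
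\end{definition}
\begin{definition}
The origin is \emph{stochastically asymptotically stable in the large} if it is
stable in probability and $\x(t)\to\bm0$ almost surely for every initial state.
\end{definition}

We write $LZ$ for the drift of an It\^o process $Z$ and use two standard facts
\citep{mao,revuz}. First, if $Z\ge0$ and $LZ\le-aZ+\Theta$ with $\Theta\ge0$,
then localization and Fatou's lemma give
\begin{equation}\label{eq:dynkin}
\E[Z(t)|\F_s]\le e^{-a(t-s)}Z(s)+\int_s^te^{-a(t-t')}\E[\Theta(t')|\F_s]\,\dd t'.
\end{equation}
Second, a scalar continuous local martingale $M$ that starts at zero and has
quadratic variation at most $v$ satisfies
\begin{equation}\label{eq:bern}
P(\sup|M|\ge a)\le2\exp\big(-a^2/(2v)\big).
\end{equation}

\section{Gaussian Processes for Global Computed-Torque Control}\label{sec:main}
Let $\qd$ be the reference, $\e=\q-\qd$ and $\x=(\e,\de)$. As in \citet{source},
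the GP acts on the robot through
$\bm f_{GP}(\z)\,\dd t=\bm\mu(\z)\,\dd t+\Sigma(\z)\,\dd\bm w$. We study two
control laws:
\begin{align*}
\text{I:}\quad \bm u_c&=\hat H\ddqd+\hat C(\q,\dq)\dqd+\hat{\bm g}
 +\bm f_{GP}(\z)-K_d\de-K_p\e, & \z&=(\ddqd,\dqd,\q),\\
\text{II:}\quad \bm u_c&=\hat H\ddqd+\hat C(\q,\dqd)\dqd+\hat{\bm g}
 +\bm f_{GP}(\z)-K_d\de-K_p\e, & \z&=(\ddqd,\dqd,\dq,\q).
\end{align*}
The gains $K_p,K_d$ are symmetric and positive definite. Law~I is the law of
\citet{source}. The function $\bm f$ to be learned is, respectively,
\begin{align*}
\bm f^{\rm I}(\bm a,\bm v,\q)&=\bm\tau(\bm a,\bm v,\q)-\hat{\bm\tau}(\bm a,\bm v,\q),\\
\bm f^{\rm II}(\bm a,\bm v,\bm v',\q)&=\bm f^{\rm I}(\bm a,\bm v,\q)+C(\q,\bm v'-\bm v)\bm v.
\end{align*}
In both cases $\bm r=\bm\mu(\z)-\bm f(\z)$ denotes the prediction error. Through
$\z$, the quantities $\bm r$ and $\sigma_i$ are functions of $(t,\x)$.

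\subsection{Conditions}
\begin{itemize}
\item[C1] The reference is twice continuously differentiable with
$\nrm{\qd}\le c_q$, $\nrm{\dqd}\le c_{\dot q}$ and $\nrm{\ddqd}\le c_{\ddot q}$.
\item[C2] The damping gain satisfies $\sigma_{\min}(K_d)>\beta$.
\item[C3] For all $t,\q,\dq$, we have
$\nrm{\tilde H\ddqd+\tilde C(\q,\dq)\dqd+\tilde{\bm g}}\le\alpha+\beta\nrm{\dq}$,
where $\alpha,\beta\ge0$.
\item[C4] The functions $\mu_i,\sigma_i$ are locally Lipschitz. There are
$\bar\sigma>0$ and $D\ge1$ such that $0\le\sigma_i\le\bar\sigma$ and
$\nrm{\bm\mu(\z)-\bm f^{\rm I}(\ddqd,\dqd,\q)}\le D$ for all $(t,\x)$.
\end{itemize}
C1--C3 are the conditions of \citet{source}. For the kernel \eqref{eq:se} and
any finite data set, C4 follows from C1 and C3. Conditions C2 and C3 will be
needed for Law~I only.

Fix a tube radius $\rho\in(0,1]$. The quality of the GP in the tube is measured by
\begin{equation}\label{eq:eps}
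\epsilon=\sup_{t\ge0,\ \nrm{\x}\le\rho}\max_i\sigma_i,\qquad
\Delta=\epsilon+\sup_{t\ge0,\ \nrm{\x}\le\rho}\max_i|r_i|.
\end{equation}

\subsection{Control Law}
\begin{theorem}\label{thm}
Let the manipulator \eqref{eq:robot} have Properties~\ref{p1} and~\ref{p2}. Apply
either Law~I under C1--C4, or Law~II under C1 and C4. There are constants
$c_0\in(0,1]$ and $c_1\ge1$, depending only on
$n,h_1,h_2,c_C,c_q,c_{\dot q},c_{\ddot q},K_p,K_d,\bar\sigma,\rho$ and, for
Law~I, on $\beta$, such that the following holds for every initial error $\x_0$.
\begin{enumerate}
\item[(a)] The solution exists for all $t\ge0$, and
\[
\E\exp\big(c_0\nrm{\x(t)}^2\big)\le\exp\big(c_1(1+\nrm{\x_0}^2)-t\big)+\exp(c_1D^4).
\]
It reaches the ball of radius $c_1D^2$ at an almost surely finite time $t^*$, and
\[
P\Big(\sup_{t\le t^*}\nrm{\x(t)}\ge\ell\Big)\le\exp\big(c_1(1+\nrm{\x_0}^2)-c_0\ell^2\big)
\quad\text{for all }\ell>0.
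\]
In particular, the error is stochastically sample path bounded.
\item[(b)] Suppose that $B\ge1$ and $\eta\ge0$ satisfy
\begin{gather}
|r_i|\le B\sigma_i+\eta\quad\text{for all $i$, $t\ge0$ and $\nrm{\x}\le c_1D^2$},\label{eq:cal}\\
D^2(B\epsilon+\eta)\le c_0.\label{eq:small}
\end{gather}
Then, with $\omega=\exp(-c_1B^2D^2)$,
\begin{gather}
\E\nrm{\x(t)}^2\le c_1\Delta^2+\exp\big(c_1(B^2D^2+\nrm{\x_0}^2)-\omega t\big),\label{eq:ms}\\
\limsup_{t\to\infty}\frac1t\int_0^t\nrm{\x(s)}^2\,\dd s\le c_1\Delta^2
\quad\text{almost surely}.\label{eq:avg}
\end{gather}
\item[(c)] If $\epsilon=0$ and \eqref{eq:cal} holds with $\eta=0$ and some finite
$B$, then $\x=\bm0$ is stochastically asymptotically stable in the large, and
almost every path converges exponentially.
\end{enumerate}
\end{theorem}

Part (a) is a quantitative form of the theorem of \citet{source}, and for Law~II
it needs no damping threshold. Part (b) is the main statement. The term
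$c_1\Delta^2$ involves neither $\alpha$, $B$, $D$ nor the initial state.

For the proof, we write the closed loop in the momentum error $\bm p=H\de$.
Abbreviate $C=C(\q,\dq)$. Subtracting $H\ddqd+C\dqd+\bm g$ from both sides of
\eqref{eq:robot} and using Property~\ref{p1} gives
\begin{equation}\label{eq:loop}
\dd\bm p=(C^\top\de-K_p\e-\bm\varphi+\bm r)\,\dd t+\Sigma\,\dd\bm w.
\end{equation}
Here $\bm\varphi=K_d\de-\tilde C(\q,\de)\dqd$ for Law~I and $\bm\varphi=K_d\de$
for Law~II. Setting $\dq=s\bm v$ in C3 and letting $s\to\infty$ shows that
$\nrm{\tilde C(\q,\bm v)\dqd}\le\beta\nrm{\bm v}$. Hence, for both laws,
\begin{equation}\label{eq:phi}
\de^\top\bm\varphi\ge\kappa\nrm{\de}^2,\qquad
\nrm{\bm\varphi}\le\bar\kappa\nrm{\de},\qquad
\nrm{\bm r}\le D+c_Cc_{\dot q}\nrm{\de}
\end{equation}
with constants $\kappa,\bar\kappa>0$. For Law~I we even have $\nrm{\bm r}\le D$.

The cross term $\e^\top H\de$ used by \citet{source} produces a term of order
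$\nrm{\e}\nrm{\de}^2$, which the damping does not dominate globally. We
therefore normalize it, following \citet{whitcomb}. Let
$\bm\psi=\e/\sqrt{1+\nrm{\e}^2}$ and $\chi(s)=s/\sqrt{1+s}$. For
$\bm y\in\R^n$ put $\bm v=H^{-1}\bm y$ and
\[
V(\q,\e,\bm y)=\tfrac12\bm y^\top H^{-1}\bm y+\tfrac12\e^\top K_p\e+\gamma\bm\psi^\top\bm y,
\qquad N=\nrm{\bm v}^2+\bm\psi^\top\e.
\]
The first lemma shows that $V$ still decreases when a small function, however
rough, is subtracted from the momentum.

\begin{lemma}\label{lem:V}
There are constants $\gamma\in(0,1]$ and $a_1,\dots,a_5,\zeta_0>0$ such that
\begin{equation}\label{eq:V}
\begin{gathered}
a_1(\nrm{\e}^2+\nrm{\bm v}^2)\le V\le a_2(\nrm{\e}^2+\nrm{\bm v}^2),\\
N\ge a_3\chi(V),\qquad \nrm{\nabla_{\bm y}V}^2\le2N.
\end{gathered}
\end{equation}
Moreover, suppose that along a path $\bm y=\bm p-\bm M$ is absolutely continuous with
\begin{equation}\label{eq:ode}
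\dot{\bm y}=C^\top\de-K_p\e-\bm\varphi+\bm r'
\end{equation}
for some functions $\bm M$ and $\bm r'$. Then, at almost every time with
$\nrm{\bm M}\le\zeta_0$,
\begin{equation}\label{eq:Vdot}
\dot V\le-a_4N+a_5(\nrm{\bm M}+\nrm{\bm r'}^2).
\end{equation}
\end{lemma}
\begin{proof}
The function $\bm\psi$ and its Jacobian $\psi'$ satisfy
\[
\nrm{\bm\psi}\le\min(1,\nrm{\e}),\quad \nrm{\psi'}\le1,\quad
\nrm{\bm\psi}^2\le\bm\psi^\top\e,\quad \nrm{\e}\le1+\bm\psi^\top\e.
\]
Since $|\bm\psi^\top\bm y|\le h_2\nrm{\e}\nrm{\bm v}$, the bounds on $V$ hold for
small $\gamma$. The function $\chi$ is increasing and
$N\ge\chi(\nrm{\e}^2+\nrm{\bm v}^2)$, so we can take $a_3=1/\max(1,a_2)$. The
last inequality in \eqref{eq:V} follows from
$\nabla_{\bm y}V=\bm v+\gamma\bm\psi$.

Put $\bm b=H^{-1}\bm M$, so that $\de=\bm v+\bm b$. By Property~\ref{p1}, the
first term of $V$ has derivative $\bm v^\top\dot{\bm y}-\bm v^\top C\bm v$.
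Inserting \eqref{eq:ode} yields
\begin{align*}
\dot V={}&-\de^\top\bm\varphi+\gamma\big(\de^\top H\psi'\de+\de^\top C\bm\psi
 -\bm\psi^\top\bm\varphi-\bm\psi^\top K_p\e\big)\\
&+\bm b^\top\big(C\bm v+K_p\e+\bm\varphi-\gamma H\psi'\de\big)\\
&+(\bm v+\gamma\bm\psi)^\top\bm r'.
\end{align*}
As $\nrm{C}\le c_C(\nrm{\de}+c_{\dot q})$, the first line is at most
\[
-\big(\kappa-\gamma(h_2+c_C)\big)\nrm{\de}^2
+\gamma(c_Cc_{\dot q}+\bar\kappa)\nrm{\de}\sqrt{\bm\psi^\top\e}
-\gamma\sigma_{\min}(K_p)\,\bm\psi^\top\e.
\]
Let $N_0=\nrm{\de}^2+\bm\psi^\top\e$. By Young's inequality, we can fix $\gamma$
so small that this expression is at most $-4a_4N_0$ for some $a_4>0$.

For $\nrm{\bm b}\le1$, the second line is at most $\bar c\nrm{\bm b}(1+N_0)$.
For small $\zeta_0$ it is therefore at most $a_4N_0+\bar c\nrm{\bm b}$. The third
line is at most $\sqrt{2N}\nrm{\bm r'}\le a_4N/2+\nrm{\bm r'}^2/a_4$. Adding the
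three bounds and using $N_0\ge N/2-\nrm{\bm b}^2$ proves \eqref{eq:Vdot}.
\end{proof}

For $\bm M=\bm0$ and $\bm r'=\bm r$, this computation gives the first order part
of It\^o's formula. The second order part is
$\frac12\operatorname{Tr}(\Sigma H^{-1}\Sigma)$. Thus $V=V(\q,\e,\bm p)$ satisfies
\begin{equation}\label{eq:LV}
LV\le-a_4N+\bar c(\nrm{\bm r}^2+\nrm{\Sigma}^2).
\end{equation}

Next, define $\Xi=2\sqrt{a_2/a_1}$, $\rho_1=\rho/\Xi$ and the inner ball
$S=\{\nrm{\x}\le\rho_1\}$.

\begin{lemma}\label{lem:steer}
There are constants $\zeta,a_6>0$ with the following property. Let
$\ell\ge\rho_1$, $T\ge a_6\ell$ and $\nrm{\x(s)}\le\ell$. Suppose that on
$[s,s+T]$, up to the first time at which $\nrm{\x}=\Xi\ell$, equation
\eqref{eq:ode} holds with $\bm M(s)=\bm0$, $\nrm{\bm M}\le\zeta$ and
$\nrm{\bm r'}\le\zeta$. Then $\nrm{\x}<\Xi\ell$ on $[s,s+T]$, and $\x(s+T)\in S$.
\end{lemma}
\begin{proof}
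Let $\nu=a_1\rho_1^2/4$. Choose $\zeta\le\min(\zeta_0,h_1\rho_1/2)$ with
$a_5(\zeta+\zeta^2)\le a_3a_4\chi(\nu)/2$. By Lemma~\ref{lem:V},
$V=V(\q,\e,\bm p-\bm M)$ satisfies $\dot V\le-a_3a_4\chi(V)/2$ whenever
$V\ge\nu$. At these times,
\[
\frac{\dd}{\dd t}\sqrt V\le-\frac{a_3a_4}{4}\sqrt{\frac{\nu}{1+\nu}}.
\]
Both $V(s)$ and $\nu$ are at most $a_2\ell^2$, so $V$ never exceeds this value. Since
\[
\nrm{\x}\le\sqrt{V/a_1}+\nrm{\bm M}/h_1\le\sqrt{V/a_1}+\rho_1/2,
\]
the norm of $\x$ is at most $(\Xi\ell+\rho_1)/2<\Xi\ell$. Hence the hypotheses
hold on the whole interval. For a large enough constant $a_6$, the decrease of
$\sqrt V$ gives $V(s+T)\le\nu$, and thus $\nrm{\x(s+T)}\le\rho_1$.
\end{proof}

The third lemma shows that the noise cancels the accumulated prediction error
with a probability that requires no lower bound on the $\sigma_i$. Its proof uses
that the joints receive independent noise.

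\begin{lemma}\label{lem:ball}
Let $r_i^\circ$ and $\sigma_i$ be progressively measurable with
$0\le\sigma_i\le\bar\sigma$ and $|r_i^\circ|\le B\sigma_i$. Let
$\dd M_i=r_i^\circ\,\dd t+\sigma_i\,\dd w_i$ with $\bm M(s)=\bm0$, and put
$a=\pi\sqrt n/(2\zeta)$. Then
\[
P\Big(\sup_{[s,s+T]}\nrm{\bm M}\le\zeta\,\Big|\,\F_s\Big)
\ge\exp\big(-n(B^2+a^2\bar\sigma^2)T\big).
\]
\end{lemma}
\begin{proof}
Write $\phi_i=aM_i$. The drift of $\cos^2\phi_i$ is
\begin{multline*}
-2ar_i^\circ\sin\phi_i\cos\phi_i+a^2\sigma_i^2(\sin^2\phi_i-\cos^2\phi_i)\\
\ge\big(a\sigma_i|\sin\phi_i|-B|\cos\phi_i|\big)^2-(B^2+a^2\bar\sigma^2)\cos^2\phi_i.
\end{multline*}
Different $M_i$ have zero covariation. Therefore $\Psi=\prod_i\cos^2\phi_i$
satisfies $L\Psi\ge-b\Psi$ with $b=n(B^2+a^2\bar\sigma^2)$.

Let $t_1$ be the first time at which some $|M_i|$ equals $\zeta/\sqrt n$. The
process $e^{b(t-s)}\Psi(t)$, stopped at $t_1$, is a bounded submartingale on
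$[s,s+T]$. We have $\Psi(s)=1$, $\Psi(t_1)=0$ and $\Psi\le1$. It follows that
$1\le e^{bT}P(t_1>s+T\,|\,\F_s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
All constants below depend only on the quantities listed in the theorem. The
constants $c_0$ and $c_1$ are chosen last.

\emph{Step 1: global bounds.} For Law~I, let $V^\circ=V(\q,\e,\bm p)$. For
Law~II, let $V^\circ=V(\q,\q,H\dq)$. In the second case the closed loop can also
be written as
\begin{gather*}
\dd(H\dq)=(C^\top\dq-K_p\q-K_d\dq+\bar{\bm r})\,\dd t+\Sigma\,\dd\bm w,\\
\bar{\bm r}=\bm\mu(\z)-\bm f^{\rm I}(\ddqd,\dqd,\q)+H\ddqd+C(\q,\dqd)\dqd+K_d\dqd+K_p\qd.
\end{gather*}
This is \eqref{eq:loop} for the zero reference, with
$\nrm{\bar{\bm r}}\le\bar cD$. For both laws, \eqref{eq:V}, \eqref{eq:LV} and C1
thus give
\begin{equation}\label{eq:Vc}
c\nrm{\x}^2-\bar c\le V^\circ\le\bar c(1+\nrm{\x}^2),\qquad
LV^\circ\le-a_4N^\circ+\bar cD^2,
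\end{equation}
where $N^\circ$ is the function $N$ belonging to $V^\circ$.

Let $\theta=a_4/(4\bar\sigma^2)$ and $W=\exp(\theta(V^\circ-R))$, with $R$ to be
chosen. The quadratic variation of $V^\circ$ grows at rate at most
$2\bar\sigma^2N^\circ$. Hence, for $j=1,2$,
\[
LW^j\le j\theta W^j\big(-\tfrac12a_3a_4\chi(V^\circ)+\bar cD^2\big).
\]
Since $\chi(s)\ge\sqrt{s/2}$ for $s\ge1$, we can choose $R=\bar cD^4$ such that
the bracket is at most $-1/\theta$ when $V^\circ\ge R$, and such that $W\le1$ on
$S$. Then $LW^j\le-W^j$ where $W\ge1$, and $LW^j\le-W^j+J$ everywhere, with
$J=\bar cD^2\ge1$. The coefficients are locally Lipschitz and $W$ is radially
unbounded, so the solution is unique and does not explode. By \eqref{eq:dynkin},
\begin{equation}\label{eq:W}
\E[W(t)^j|\F_s]\le e^{-(t-s)}W(s)^j+J,\qquad j=1,2.
\end{equation}

Multiplying the case $j=1$ by $e^{\theta R}$ and using \eqref{eq:Vc} gives the
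moment bound in (a). For large $c_1$, we have $W\ge1$ outside the ball of radius
$c_1D^2$. So $e^tW$ and $W$, stopped at $t^*$, are nonnegative supermartingales.
The first yields $P(t^*>t)\le e^{-t}W(0)$. The maximal inequality for the second,
together with \eqref{eq:Vc}, yields the tail bound. This proves (a).

From $V^\circ=R+\theta^{-1}\log W$ and \eqref{eq:Vc}, we also obtain
\begin{equation}\label{eq:xW}
\nrm{\x}^2\le\bar cD^4(1+W),\qquad
W\le4J\ \Rightarrow\ \nrm{\x}\le\ell_0,
\end{equation}
where $\ell_0=\bar cD^2\ge1$. Fix $T=\max(1,a_6\ell_0)\le\bar cD^2$, and take
$c_1$ so large that $c_1D^2\ge\Xi\ell_0$. From now on assume \eqref{eq:cal} and
\eqref{eq:small}. Then $\eta$ and $\Delta$ are at most
$2(B\epsilon+\eta)\le2c_0$. We take $c_0\le\zeta/(2\sqrt n)$.

\emph{Step 2: reaching $S$.} Suppose that $W(s)\le4J$. Let $r_i^\circ$ be the
point of $[-B\sigma_i,B\sigma_i]$ closest to $r_i$, and define $\bm M$ as in
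Lemma~\ref{lem:ball}. Then \eqref{eq:ode} holds with $\bm r'=\bm r-\bm r^\circ$.
By \eqref{eq:cal}, $\nrm{\bm r'}\le\sqrt n\,\eta\le\zeta$ as long as
$\nrm{\x}\le\Xi\ell_0$. Lemma~\ref{lem:steer} with $\ell=\ell_0$ and
Lemma~\ref{lem:ball} give
\begin{equation}\label{eq:P0}
P(\x(s+T)\in S\,|\,\F_s)\ge P_0:=\exp(-\bar cB^2D^2).
\end{equation}

\emph{Step 3: remaining near $S$.} Suppose that $\x(s)\in S$. Now let
$\bm M(t)=\int_s^t1_{\{\nrm{\x}\le\rho\}}\Sigma\,\dd\bm w$. Until $\nrm{\x}$
reaches $\rho=\Xi\rho_1$, equation \eqref{eq:ode} holds with $\bm r'=\bm r$, and
$\nrm{\bm r}\le\sqrt n\,\Delta\le\zeta$. Each $M_i$ has quadratic variation at
most $\epsilon^2T$ on $[s,s+T]$. Lemma~\ref{lem:steer} with $\ell=\rho_1$ and
\eqref{eq:bern} give
\begin{equation}\label{eq:P1}
P(\x(s+T)\notin S\,|\,\F_s)\le P_1:=2n\exp\big(-\zeta^2/(2n\epsilon^2T)\big),
\end{equation}
where $P_1=0$ if $\epsilon=0$.

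\emph{Step 4: combining the estimates.} We use a weight as in the proof of
Harris' theorem by \citet{hairer}. Put
\[
\vartheta=P_0/(2J),\qquad U=(1+\vartheta W)\,1_{\{\x\notin S\}}.
\]
We claim that
\begin{equation}\label{eq:U}
\E[U(s+T)|\F_s]\le(1-P_0/6)\,U(s)+2\sqrt{P_1}.
\end{equation}
Write $W=W(s)$. Since $T\ge1$, \eqref{eq:W} gives $\E[W(s+T)|\F_s]\le W/2+J$.
There are three cases.
\begin{itemize}
\item If $\x(s)\notin S$ and $W\le4J$, then by \eqref{eq:P0} the left side of
\eqref{eq:U} is at most
$1-P_0+\vartheta W/2+\vartheta J\le(1-P_0/2)(1+\vartheta W)$.
\item If $W>4J$, then $\x(s)\notin S$ and the left side is at most
$1+\frac34\vartheta W$. This is at most $(1-P_0/6)(1+\vartheta W)$, because
$\vartheta W\ge2P_0$ and $P_0\le1$.
\item If $\x(s)\in S$, then $W\le1$. By \eqref{eq:P1}, \eqref{eq:W} and the
Cauchy--Schwarz inequality, the left side is at most
$(1+\vartheta\sqrt{1+J})\sqrt{P_1}\le2\sqrt{P_1}$.
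\end{itemize}
This proves \eqref{eq:U}. For $t\ge s$, write $t=s'+kT$ with $s'\in[s,s+T)$ and
an integer $k\ge0$. By \eqref{eq:W}, $\E[U(s')|\F_s]\le2(1+W(s))$. Applying
\eqref{eq:U} $k$ times gives
\begin{equation}\label{eq:Ut}
\E[U(t)|\F_s]\le3(1+W(s))\,e^{-P_0(t-s)/(6T)}+12\sqrt{P_1}/P_0.
\end{equation}

\emph{Step 5: the mean square error.} Let $V=V(\q,\e,\bm p)$ and
$a_7=a_3a_4/\sqrt{1+a_2}$. On $S$ we have $V\le a_2$, so \eqref{eq:LV} gives
$LV\le-a_7V+\bar c\Delta^2$. Outside $S$, \eqref{eq:phi}, \eqref{eq:LV} and
\eqref{eq:xW} give
\[
LV+a_7V\le\bar c(D^2+\nrm{\x}^2)\le\bar cD^4(1+W)\le\bar cD^4U/\vartheta.
\]
Hence $LV\le-a_7V+\bar c\Delta^2+e^{\bar cB^2D^2}U$ everywhere. For large $c_1$,
we have $\omega\le\min(a_7/2,P_0/(6T))$. Then \eqref{eq:dynkin}, \eqref{eq:xW}
and \eqref{eq:Ut} yield
\[
\E[\nrm{\x(t)}^2|\F_s]\le\bar c\Delta^2
+e^{\bar cB^2D^2}\Big(\sqrt{P_1}+(1+W(s))e^{-\omega(t-s)}\Big).
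\]
For $\epsilon>0$, the contribution of $P_1$ is at most
$\exp(\bar cB^2D^2-c/(\epsilon D)^2)$. By \eqref{eq:small},
$B^2D^2\le c_0^2/(\epsilon D)^2$ and $\epsilon D^2\le1$. For small $c_0$, this
contribution is therefore at most $\exp(-c/(2\epsilon))\le\bar c\epsilon^2$. We
conclude that
\begin{equation}\label{eq:cond}
\E[\nrm{\x(t)}^2|\F_s]\le\bar c\Delta^2+e^{\bar cB^2D^2}(1+W(s))\,e^{-\omega(t-s)}.
\end{equation}
Since $W(0)\le\exp(\bar c(1+\nrm{\x_0}^2))$, the case $s=0$ proves \eqref{eq:ms}.

\emph{Step 6: time averages.} The Ces\`aro means of a martingale difference
sequence with bounded second moments tend to zero almost surely. Apply this to
$W(k+1)-\E[W(k+1)|\F_k]$. Together with $\E[W(k+1)|\F_k]\le W(k)/2+J$, it shows
that the Ces\`aro means of $W(k)$ have upper limit at most $2J$.

Let $Z_k=\int_k^{k+1}\nrm{\x}^2\dd t$, which has bounded second moments by (a).
Fix an integer $l\ge1$. The variables $Z_{k+l}-\E[Z_{k+l}|\F_k]$ are martingale
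differences along each residue class of $k$ modulo $l+1$. By \eqref{eq:cond}, the
Ces\`aro means of $Z_k$ thus have upper limit at most
$\bar c\Delta^2+e^{\bar cB^2D^2}(1+2J)e^{-\omega l}$ almost surely. Letting
$l\to\infty$ proves \eqref{eq:avg}.

\emph{Step 7: asymptotic stability.} If $\epsilon=\eta=0$, then $\bm r$ and
$\Sigma$ vanish in the tube. There, $\dot V\le-a_3a_4\chi(V)$. A path with
$\x(s)\in S$ therefore satisfies
$\nrm{\x(t)}\le\sqrt{a_2/a_1}\,\nrm{\x(s)}\le\rho/2$ and $\dot V\le-a_7V$ for all
$t\ge s$. This gives stability and exponential convergence from $S$. Since
\eqref{eq:avg} holds with $\Delta=0$, almost every path visits $S$. This proves (c).
\end{proof}

\begin{remark}
The order $\Delta^2$ cannot be improved under C4. For $n=1$, $H=K_p=K_d=1$,
$C=\hat C=0$ and constant $r$ and $\sigma$, we have
$\E\nrm{\x(t)}^2\to r^2+\sigma^2\ge\Delta^2/2$.
\end{remark}

\begin{remark}
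Part (a) for Law~I does not require $\hat C$ to be linear in the velocity. Split
the model error in C3 into a part of norm at most $\beta\nrm{\de}$, which joins
$\bm\varphi$, and a part of norm at most $\alpha+\beta c_{\dot q}$. Step~1 then
applies with $D=1+\alpha+\beta c_{\dot q}+\sup\nrm{\bm\mu}$.
\end{remark}

The smallness condition can be dropped at the price of a larger constant.

\begin{corollary}
In the setting of Theorem~\ref{thm}, condition \eqref{eq:cal} alone implies
$\limsup_{t\to\infty}\E\nrm{\x(t)}^2\le\bar cD^8(B\epsilon+\eta)^2$.
\end{corollary}
\begin{proof}
If \eqref{eq:small} holds, use (b) and $\Delta\le2(B\epsilon+\eta)$. Otherwise,
(a) and Jensen's inequality give the bound $\bar cD^4$, and
$D^4\le D^8(B\epsilon+\eta)^2/c_0^2$.
\end{proof}

\subsection{Training}
We now show that training in the tube establishes \eqref{eq:cal} and
\eqref{eq:small}. Let $\mathcal T\subset\R^d$ be the closure of the set of inputs
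$\z$ with $t\ge0$ and $\nrm{\x}\le\rho$. Here $d=3n$ for Law~I and $d=4n$ for
Law~II. A value of $\bm f^{\rm I}$ is obtained from one torque measurement. A
value of $\bm f^{\rm II}$ is obtained from three measurements in the tube,
because Property~\ref{p2} gives
\[
C(\q,\bm v'-\bm v)\bm v=\tfrac14\big(\bm\tau(\bm a,\bm v',\q)-\bm\tau(\bm a,2\bm v-\bm v',\q)\big).
\]
Each new training input is placed at a point of $\mathcal T$ with maximal
posterior variance. This design does not depend on the observed outputs.

We do not assume that $\bm f$ lies in the RKHS. We say that $\bm f$ is a
\emph{rigid body residual of size} $F\ge1$ if each $f_i$ is a linear combination
of terms $\mathsf m\cos(\bm\nu^\top\q)$ and $\mathsf m\sin(\bm\nu^\top\q)$ whose
absolute coefficients sum to at most $F$. Here $\mathsf m$ is a monomial of
degree at most two in the acceleration and velocity arguments, and $\bm\nu$
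ranges over a fixed finite set. This covers rigid serial arms with revolute
joints under gravity, with an estimate of the same type or the zero estimate.

\begin{corollary}\label{cor:train}
Assume Properties~\ref{p1} and~\ref{p2} and C1, and for Law~I also C2 and C3. Let
$\bm f$ be a rigid body residual of size $F$. Train as above with the kernel
\eqref{eq:se}, where $\sigma_f>0$ and $\lambda\le\bar\lambda$ are fixed in
advance. Let $m\ge3$, $\delta\in(0,1)$ and $\Lambda=(1+1/\lambda)\log(m/\delta)$.
There is a constant $c_2$, independent of $F,\lambda,m$ and $\delta$, with the
following property. If $m\ge c_2F^8\Lambda^{10d}$, then with probability at least
$1-\delta$ over the training noise,
\[
\limsup_{t\to\infty}\E\nrm{\x(t)}^2\le c_2\,\frac{F^2\Lambda^{4d}}{m}
\qquad\text{for every initial state.}
\]
The expectation is over $\bm w$. The same bound holds for the time average in
\eqref{eq:avg}.
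\end{corollary}
\begin{proof}
Constants may now also depend on $\sigma_f,\sigma_y,\bar\lambda$ and the set of
frequencies. All components have the same posterior standard deviation $\sigma$.
We fix a component and drop its index.

\emph{Variance.} Let $\Gamma=\log\det(I+\sigma_y^{-2}K)$. For any $m$ inputs in
the unit cube and unit length-scale, $\Gamma\le\bar c(\log m)^{d+1}$
\citep[Theorem~5]{srinivas}. Cover $\mathcal T$ by $\bar c(1+1/\lambda)^d$ cubes
of side $\lambda$. Rescaling and Fischer's determinant inequality give
$\Gamma\le\bar c\Lambda^{d+1}$.

Let $v_j$ be the posterior variance at $\z_j$ just before this point is added.
Then $\Gamma=\sum_j\log(1+v_j/\sigma_y^2)$. The choice of $\z_j$ implies
$v_j\ge\epsilon^2$. Since $\epsilon\le\sigma_f$, we get $\Gamma\ge cm\epsilon^2$,
and hence
\begin{equation}\label{eq:epsm}
\epsilon\le\bar c\Lambda^d/\sqrt m.
\end{equation}

\emph{Approximation in the RKHS.} We use a convolution construction, in the
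spirit of \citet{vaart}. Let $G$ be the density of $\mathcal N(\bm0,\lambda^2I_d)$.
Convolution with $G$ maps $\mathsf m$ to
$\mathsf m+\frac{\lambda^2}{2}\nabla^2\mathsf m$ and multiplies the trigonometric
factors by $\exp(-\lambda^2\nrm{\bm\nu}^2/2)$. Inverting these maps gives
$f=G*h$ with $|h(\z)|\le\bar cF(1+\nrm{\z})^2$.

Let $\mathcal T\subset\{\nrm{\z}\le\varrho_0\}$ with $\varrho_0\ge1$, and put
\[
\varrho=\varrho_0+\bar\lambda\sqrt{8\log m},\qquad
f_\varrho=G*(h\,1_{\{\nrm{\z}\le2\varrho\}}).
\]
The function $G(\z-\z')$ is a constant multiple of $\lambda^{-d}k(\z,\z')$. Therefore
\[
\nrm{f_\varrho}_k\le\bar c\lambda^{-d}\int_{\nrm{\z}\le2\varrho}|h|\,\dd\z
\le\bar cF\lambda^{-d}\varrho^{d+2}\le\bar cF\Lambda^d.
\]
A standard normal vector $\bm\xi\in\R^d$ satisfies
$P(\nrm{\bm\xi}^2>8\log m)\le2^{d/2}m^{-2}$. For $\nrm{\z}\le\varrho$, the
Cauchy--Schwarz inequality gives
\[
|f(\z)-f_\varrho(\z)|\le\E\big[|h(\z+\lambda\bm\xi)|\,1_{\{\nrm{\bm\xi}^2>8\log m\}}\big]
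\le\eta:=\bar cF\,\frac{\log m}{m}.
\]

\emph{Prediction error.} This part is the standard ridge regression argument;
see \citet{abbasi}. Let $\Phi$ evaluate RKHS functions at the training inputs,
and let $A=\Phi^*\Phi+\sigma_y^2I$. Then $\mu=A^{-1}\Phi^*Y$ and
$\sigma^2(\z)=\sigma_y^2\langle k(\z,\cdot),A^{-1}k(\z,\cdot)\rangle_k$. Write
$Y=\Phi f_\varrho+\bm b+\bm n$, where $\bm n$ is the noise and
$\nrm{\bm b}\le\sqrt m\,\eta\le\bar cF$. Then
\[
\mu-f_\varrho=A^{-1}\big(\Phi^*(\bm b+\bm n)-\sigma_y^2f_\varrho\big).
\]
Put $Q=\Phi A^{-1}\Phi^*=K(K+\sigma_y^2I)^{-1}\preceq I$. The Cauchy--Schwarz
inequality for the inner product defined by $A^{-1}$ gives, on all of $\R^d$,
\[
|\mu-f_\varrho|\le\sigma\Big(\nrm{f_\varrho}_k+\nrm{\bm b}/\sigma_y
+\sqrt{\bm n^\top Q\bm n}/\sigma_y\Big).
\]
We have $\E\exp(\bm n^\top Q\bm n/(2\sigma_y^2))=\det(I-Q)^{-1/2}=e^{\Gamma/2}$.
By Markov's inequality and a union bound, with probability at least $1-\delta$
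all components satisfy $\bm n^\top Q\bm n/\sigma_y^2\le\Gamma+2\log(n/\delta)$.
On this event,
\[
|\mu-f_\varrho|\le B_1\sigma\quad\text{on }\R^d,\qquad B_1=\bar cF\Lambda^d.
\]

\emph{Hypotheses of the theorem.} We have
$|\mu|\le\sigma_f(B_1+\nrm{f_\varrho}_k)$ and
$\nrm{\bm f^{\rm I}(\ddqd,\dqd,\q)}\le\bar cF$. So C4 holds with
$\bar\sigma=\sigma_f$ and $D=\bar cF\Lambda^d$.

For $\nrm{\z}\le\varrho$, we have $|r|\le B_1\sigma+\eta$. For
$\nrm{\z}>\varrho$, each entry of $\bm k(\z)$ is at most $\sigma_f^2m^{-4}$.
Hence $\sigma^2\ge\sigma_f^2-\sigma_f^4\sigma_y^{-2}m^{-7}\ge\sigma_f^2/4$ there,
if $c_2$ is large. Moreover, \eqref{eq:phi} gives $\nrm{\bm r}\le\bar cD^2$ for
$\nrm{\x}\le c_1D^2$. Thus \eqref{eq:cal} holds with $B=\bar cF^2\Lambda^{2d}$.

By \eqref{eq:epsm}, $D^2(B\epsilon+\eta)\le\bar cF^4\Lambda^{5d}/\sqrt m$, which
is at most $c_0$ for large $c_2$. Finally,
$\Delta\le(1+B_1)\epsilon+\eta\le\bar cF\Lambda^{2d}/\sqrt m$, and
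Theorem~\ref{thm}(b) completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}
The two examples are analytical. Both use Law~I with $n=1$, $q_d=0$, $\rho=1$,
$H=\hat H=K_p=K_d=1$ and $C=\hat C=\hat g=0$. Conditions C1--C3 then hold with
$\beta=0$ for every bounded $g$. The \emph{mean law} is obtained by replacing
$f_{GP}$ with $\mu$.

\subsection{Pendulum with Finitely Many Training Points}
Consider $\ddot q+F\sin q=u_c$ and the kernel \eqref{eq:se} with
$\sigma_f=\sigma_y=1$. The residual $F\sin q$ has size $F$.

\begin{proposition}\label{prop:mean}
Let $F\ge60$ and $\delta\in(0,1)$. Take any $m$ training inputs with positions in
$[-1,1]$, where
\[
m\le\frac{\sqrt\delta}{6}\exp\Big(\frac{F^2}{50\lambda^2}\Big).
\]
With probability at least $1-\delta$, there is a nonempty open set of initial
states from which the mean law gives $e(t)\ge F/5$ for all $t\ge0$.
\end{proposition}
\begin{proof}
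Choose $q_*\in2\pi\mathbb Z\cap[F/4,F/2]$ and let
$\mathcal I=[q_*-\pi/2,q_*+\pi/2]$. Every $q\in\mathcal I$ satisfies
$q-1\ge F/5$. Since $\E\nrm{Y}^2\le2mF^2$, we have $\nrm{Y}\le F\sqrt{2m/\delta}$
with probability at least $1-\delta$. On this event, for $q\in\mathcal I$,
\[
|\mu(0,0,q)|\le\nrm{\bm k(0,0,q)}\,\nrm{Y}
\le Fm\sqrt{2/\delta}\,\exp\big(-F^2/(50\lambda^2)\big)\le F/4.
\]
The closed loop is $\ddot q+\dot q+\Pi'(q)=0$ with
$\Pi'(q)=q+F\sin q-\mu(0,0,q)$. This derivative is negative at the left end of
$\mathcal I$ and positive at the right end. So the minimum of $\Pi$ on
$\mathcal I$ is strictly below both endpoint values. The set
\[
\big\{(q,\dot q):\ q\in\operatorname{int}\mathcal I,\ \
\tfrac12\dot q^2+\Pi(q)<\min\nolimits_{\partial\mathcal I}\Pi\big\}
\]
is therefore open and nonempty. It is forward invariant because the energy does
not increase.
\end{proof}

Fix $\lambda$ and $\delta<1/2$, and take $m=\lceil F^9\rceil$ points as in
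Corollary~\ref{cor:train}. For large $F$, both results apply to the same data
with probability at least $1-2\delta$. The stochastic law then has long-run mean
square error $O(F^{-7}\log^{12}F)$ from every initial state. The mean law keeps an
error of at least $F/5$ from an open set of initial states.

\subsection{Exact Knowledge in the Tube}
Consider $\ddot q+g(q)=u_c$, where $g$ is any smooth function with compact
support in $(1,3)$. Model $g$ by a GP in $q$ with the Mat\'ern-$3/2$ kernel, whose
RKHS is the Sobolev space $H^2(\R)$. Condition on the exact values $g=0$ on
$[-1,1]$. Then $\mu=0$, and $\sigma(q)$ is the RKHS distance from $k(q,\cdot)$ to
the closed span of $\{k(q',\cdot):|q'|\le1\}$. This function is bounded and
Lipschitz, and it vanishes on $[-1,1]$.

Since $g$ is orthogonal to that span, $|g|\le\nrm{g}_k\,\sigma$. By
Theorem~\ref{thm}(c), a single stochastic law makes the origin asymptotically
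stable in the large for every such $g$. No deterministic static feedback
$u_c=u(q,\dot q)$ has this property: if $g(2)=u(2,0)$, then $(q,\dot q)=(2,0)$ is
an equilibrium.

\subsection{Discussion}
The examples show that parts (b) and (c) of Theorem~\ref{thm} do not carry over
to the mean law. The benefit of the noise concerns the long run. The time
constant $1/\omega$ in \eqref{eq:ms} is exponential in $B^2D^2$, and we do not
claim that this dependence or the exponents in Corollary~\ref{cor:train} are
optimal. As in \citet{source}, the torque contains ideal white noise. Actuator
limits and sampled implementations are not covered.

\section{Conclusions}
We have strengthened the boundedness theorem for stochastic GP-based
computed-torque control. If the posterior standard deviation bounds the
prediction error up to a factor and is small enough in a tube around the
reference, then the accuracy in that tube bounds the long-run tracking error
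from every initial state. With the measured velocity as an additional GP input,
this holds for all positive definite gains. For rigid body residuals and fixed
hyperparameters, polynomially many training points in the tube suffice, while
the posterior mean can require exponentially many.

\end{document}
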